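# Global stability of multiplicative update algorithms: the exact range of the exponent step size for every β-divergence

Claude

*Autonomous unpublished manuscript*

*Stabilité globale des mises à jour multiplicatives : le domaine exact de l'exposant pour toute β-divergence*

**Abstract**

The multiplicative updates of non-negative matrix factorization (NMF) can be accelerated by raising their ratio to an exponent η. Badeau, Bertin and Vincent showed that, for β-divergences with 1 ≤ β ≤ 2, non-degenerate solutions of supervised NMF are locally stable whenever 0 < η < 2. We solve the corresponding global problem for every real β. If β ≠ 2, the supervised updates converge for all positive data and initializations if and only if η ≤ min(1, 1/|β−1|). Above this bound, they fail on an open set of inputs. At β = 2 the range jumps to 0 < η < 2, because of a global Lyapunov function which is not the objective function. In unsupervised NMF this exception disappears: for every β, each exponent above min(1, 1/|β−1|) can prevent convergence.

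**Index Terms**

Non-negative matrix factorization, multiplicative update algorithms, over-relaxation, global convergence, Lyapunov methods.

**Résumé**

Nous déterminons les exposants η > 0 pour lesquels les mises à jour multiplicatives de la NMF supervisée convergent pour toutes données et initialisations strictement positives. La condition est η ≤ min(1, 1/|β−1|) si β ≠ 2, et η < 2 si β = 2. Cette exception euclidienne disparaît dans le cas non supervisé.

**Mots clés**

Factorisation en matrices positives, mises à jour multiplicatives, sur-relaxation, convergence globale, méthodes de Lyapunov.

## I. INTRODUCTION

Non-negative matrix factorization approximates a data matrix $V$ by a product $WH$ of non-negative matrices, usually by minimizing a β-divergence. The values $\beta=2,1,0$ give the Euclidean distance and the Kullback-Leibler (KL) and Itakura-Saito divergences. The problem is *supervised* when the dictionary $W$ is given, and *unsupervised* when both factors are unknown.

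The algorithm of Lee and Seung [13] multiplies each unknown by the ratio of the negative and positive parts of the gradient. It is slow, and a simple remedy, used in audio processing [3] and in imaging [10], [12], is to raise the ratio to a power $\eta>1$. The existing guarantees leave a gap:

- Descent is known for $\eta\le1$ when $\beta\in[1,2]$ [2]. Févotte and Idier [7] proved it for $\eta=1/(2-\beta)$ when $\beta<1$, for $\eta=1/(\beta-1)$ when $\beta>2$, and for $\eta=1$ when $0<\beta<1$. Outside $[0,2]$, even the justification of $\eta=1$ is listed as open in [15].
- The supervised Euclidean algorithm, known as ISRA [4], converges for $\eta=1$ [5], [6]. For KL, Iusem [10] proved global convergence for $\eta\le1$, and obtained local and conditional results for larger exponents.
- Badeau, Bertin and Vincent [2] proved that non-degenerate supervised minima are asymptotically stable for all $\eta\in\,]0,2[$ when $\beta\in[1,2]$. In their experiments the best exponent is not 1, and it reaches about 1.875 in the unsupervised case.

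Thus the fastest exponents are covered only by local results. In this paper we determine exactly which exponents can be used from an arbitrary initialization. Two aspects of the answer cannot be seen by linearization:

- *The Euclidean case is globally stable up to $\eta=2$.* The objective may increase, but the minimum value of the Lee-Seung auxiliary function never does.
- *No other β-divergence has this property.* For instance, $\eta=1.99$ always converges when $\beta=2$, whereas $\eta=1.01$ can fail when $\beta=1.99$, even on a strictly convex problem.

Cycles were recently found for a different iteration, Bregman Douglas-Rachford matrix scaling, by Ma and by Lemley (see [14]). Their examples involve a rotation symmetry or a slow clock, two devices that also appear below. Here we need counterexamples arbitrarily close to the threshold, and we obtain them from a piecewise linear limit of the kind used in ultradiscretization [16].

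Section II recalls the algorithm and its descent property. Section III contains the global analysis, which is applied to NMF in section IV. Section V works out an example and section VI concludes. The longer proofs are in the Appendix.

## II. THEORETICAL BACKGROUND

### A. Multiplicative updates with an exponent step size

Products, ratios and powers of vectors are entrywise, and "positive" means that all entries are strictly positive. The β-divergence is defined by $d_\beta(v|v)=0$ and $\partial_y d_\beta(v|y)=y^{\beta-1}-vy^{\beta-2}$.

Supervised NMF separates over the columns of $V$. We therefore consider one column $v$, a dictionary $W$ with $K$ columns, and
$$J(x)=\sum_f d_\beta(v_f|y_f),\qquad y=Wx,\qquad x\in\mathbb R_+^K .$$
We have $\nabla J=p-m$, where $p=W^Ty^{\beta-1}$ and $m=W^T(vy^{\beta-2})$. With $r=m/p$ and $\rho=\ln r$, the algorithm is
$$x^{(n+1)}=\phi_\eta(x^{(n)}),\qquad \phi_\eta(x)=x\,r(x)^\eta,\qquad\eta>0. \tag{1}$$
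A problem is *positive* if $W$ and $v$ are positive. A Karush-Kuhn-Tucker (KKT) point satisfies $x\ge0$, $\nabla J(x)\ge0$ and $x\,\nabla J(x)=0$. The unsupervised algorithm applies (1) alternately to the rows of $W$ and to the columns of $H$.

### B. Convergence by descent

Let
$$\eta_0(\beta)=\frac1{\max(1,|\beta-1|)}.$$

**Proposition 1.** *Consider a positive problem, with $0<\eta\le\eta_0(\beta)$ and $x^{(0)}>0$. Every step of (1) that moves the iterate strictly decreases $J$, and the iterates converge to a KKT point.*

Proposition 1 is proved in Appendix A by combining two known tools, the auxiliary function of [7] and the convergence theorem of [1]. The rest of the paper concerns $\eta>\eta_0(\beta)$.

## III. GLOBAL STABILITY ANALYSIS

### A. Stability definitions

**Definition 1** (Safe exponent)**.** An exponent $\eta>0$ is *safe* for $\beta$ if (1) converges to a KKT point for every positive problem and every $x^{(0)}>0$.

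**Definition 2** (Trap)**.** A *trap* of a continuous mapping $\Psi:\mathbb R^K\to\mathbb R^K$ is a non-empty compact set $S$, containing no fixed point, such that every $u\in S$ has an iterate $\Psi^n(u)$, $n\ge1$, in the interior of $S$. For mapping (1), traps are understood in the coordinates $u=\ln x$.

**Lemma 2.** *Let $S$ be a trap of $\Psi$. There exist a compact set $\mathcal C\supset S$ and $\varepsilon>0$ with the following property. Suppose that $u^{(0)}\in S$, and that $\|u^{(n+1)}-\Psi(u^{(n)})\|\le\varepsilon$ as long as the sequence stays in $\mathcal C$. Then it stays in $\mathcal C$ forever, visits the interior of $S$ infinitely often, and moves by at least $\varepsilon$ after each visit.*

*Proof:* Cover $S$ by finitely many compact sets, each of which is sent into the interior of $S$ by one iterate of $\Psi$. Let $\mathcal C$ be a compact neighborhood of these sets and of their intermediate images. By uniform continuity, the returns persist for small $\varepsilon$. Finally, take $2\varepsilon\le\min_{S}\|\Psi(u)-u\|$. ■

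In particular, no orbit starting in $S$ converges, and $S$ remains a trap under small perturbations of $\Psi$.

### B. A global Lyapunov function for the Euclidean distance

Let $\beta=2$, $Q=W^TW$ and $b=W^Tv$, so that $r=b/(Qx)$. In this subsection $W$ and $v$ may have zero entries. We only assume $b>0$, since a coordinate with $b_k=0$ is set to zero by the first update. For $x>0$, define
$$L(x)=\frac12\|v\|^2-\frac12\sum_k\frac{b_k^2\,x_k}{(Qx)_k}.$$
This is the minimum value of the auxiliary function of [13] built at $x$.

**Proposition 3.** *Let $x>0$, $x'=\phi_\eta(x)$, $z=\phi_1(x)$ and $z'=\phi_1(x')$. Then*
$$L(x)-L(x')=\frac12\sum_kb_k\frac{(z'_k-z_k)^2}{z'_k}+\frac14\sum_{j,k}Q_{jk}x_jx_k\,(r_k^\eta-r_j^\eta)(r_k^{2-\eta}-r_j^{2-\eta}). \tag{2}$$
*In particular, $L(x')\le L(x)$ for all $\eta\in[0,2]$. Moreover,*
$$J(z)\le L(x)\le J(x). \tag{3}$$

*Proof:* We have $2L(x)=\|v\|^2-b^Tz$. Since $b=r\,(Qx)$ and $b/z'=(Qx')/x'$,
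$$b^Tz=\sum_{j,k}Q_{jk}x_jx_kr_k^2,\qquad \sum_k\frac{b_kz_k^2}{z'_k}=\sum_{j,k}Q_{jk}x_jx_k\,r_k^{2-\eta}r_j^{\eta}.$$
Call the second quantity $\Sigma$. The first term in (2) equals $\frac12(b^Tz'-2b^Tz+\Sigma)$. By symmetry of $Q$, the second equals $\frac12(b^Tz-\Sigma)$. Adding them proves (2). Both terms are non-negative if $\eta\in[0,2]$.

The same expression of $b^Tz$ gives
$$J(x)-L(x)=\tfrac12\sum_kx_k(Qx)_k(1-r_k)^2,\qquad L(x)-J(z)=\tfrac14\sum_{j,k}Q_{jk}x_jx_k(r_k-r_j)^2,$$
which proves (3). ■

Function $L$ is invariant under scaling of $x$, so its decrease does not directly bound the iterates. The first term in (2) supplies the missing control.

**Theorem 4.** *Let $\beta=2$, $W\ge0$, $v\ge0$ and $W^Tv>0$. Let $(\eta_n)$ be any sequence in $[1,\bar\eta]$, with $\bar\eta<2$. For every $x^{(0)}>0$, the sequence $x^{(n+1)}=\phi_{\eta_n}(x^{(n)})$ converges to a global minimum of $J$ on $\mathbb R_+^K$, and $\sum_n(J(x^{(n)})-\min J)<\infty$.*

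Theorem 4 is proved in Appendix B. It requires neither uniqueness of the minimum nor strict complementarity. Since the exponents are arbitrary, it covers every adaptive rule with values in $[1,\bar\eta]$, without any line search.

### C. Traps for the other divergences

When the data span many orders of magnitude, the sums in $p$ and $m$ behave like maxima. This leads to the following model.

**Definition 3** (Network)**.** A *form* is a function $y(u)=\max\big(a_0,\max_{k\in I}(a_k+u_k)\big)$, where $a_0=-\infty$ is allowed. A *term* with form $y$, slope $s$ and level $\Lambda$ makes the *offer* $\Lambda+a_k+s\,y(u)$ to each variable $k\in I$. A *network* is a finite collection of:

- $p$-terms, of slope $\beta-1$;
- $m$-terms, of slope $\beta-2$ or, if $\beta<2$, of any slope in $[\beta-2,0[$;
- constant $p$-offers and $m$-offers to single variables.

Each variable must receive offers of both kinds. If $P_k$ and $M_k$ are the largest $p$-offer and $m$-offer to variable $k$, the mapping of the network is
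$$\Psi_k(u)=u_k+\eta\,(M_k(u)-P_k(u)).$$

**Lemma 5.** *Let $0<\eta<2$. If a network has a trap, then some positive problem with the same $\beta$ and $\eta$, and with $K\ge3$, has a trap.*

**Proposition 6.** *If $\beta\ne2$ and $\eta_0(\beta)<\eta<2$, then some positive problem with $K\ge3$ has a trap.*

These results are proved in Appendices C and D. In the main constructions, a slow clock keeps one variable very small and then releases it with a large growth rate. The resulting pulse rewinds the clock, and the process repeats. The pulse is transmitted through $m$, which is impossible when $\beta=2$ because $m$ is then constant.

## IV. APPLICATION TO NMF

### A. Application to supervised NMF

We can now state the main result.

**Theorem 7.** *The set of safe exponents is exactly the following:*

| $\beta<0$ | $0\le\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|
| $0<\eta\le\frac1{1-\beta}$ | $0<\eta\le1$ | $0<\eta<2$ | $0<\eta\le\frac1{\beta-1}$ |

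*For every other $\eta>0$, the iterates fail to converge on a non-empty open set of positive triples $(W,v,x^{(0)})$, in suitable dimensions.*

*Proof:* The listed exponents are safe by Proposition 1 and Theorem 4. For an unlisted $\eta<2$, Proposition 6 provides a trap, which persists for nearby $(W,v)$ by Lemma 2.

For $\eta\ge2$, take $K=1$. Then $r=x^\star/x$ for some $x^\star>0$, so each step multiplies $\ln(x/x^\star)$ by $1-\eta\le-1$. The iterates converge only if $x^{(0)}=x^\star$. ■

Consider in particular $1\le\beta<2$ and $1<\eta<2$. By repeating and perturbing rows, we can give $W$ full column rank in the counterexample. The Hessian of $J$ is then positive definite, and the unique minimum is asymptotically stable by [2, Proposition 12 and Lemma 13]. Nevertheless, an open set of orbits does not converge.

### B. Application to unsupervised NMF

Because the factors are only defined up to scaling, we state the result for the product $WH$, recorded after each update of either factor.

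**Theorem 8.** *Let $\beta\in\mathbb R$, and consider the unsupervised algorithm with positive $V$, $W^{(0)}$ and $H^{(0)}$.*

- *If $\eta\le\eta_0(\beta)$, every update that changes a factor strictly decreases the objective, so there is no cycle.*
- *If $\eta>\eta_0(\beta)$, there are inputs for which $WH$ does not converge. For $\beta=2$, this already happens at rank one.*

The first assertion follows from Proposition 1, and the second is proved in Appendix E.

Large Euclidean exponents remain usable when a factor is updated several times in a row, as in [8].

**Corollary 9.** *Let $\beta=2$, with positive data and factors. A block of consecutive updates of one factor, with arbitrary exponents in $[0,2]$ and a last exponent equal to 1, does not increase the objective.*

*Proof:* Consider one column or row $x$, and let $\tilde x$ be its value before the last update. By Proposition 3, $J(\phi_1(\tilde x))\le L(\tilde x)\le L(x)\le J(x)$. ■

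## V. A WORKED EXAMPLE

Take $\beta=2$, with the dictionary and the second data column of [2, section V]:
$$W=\begin{bmatrix}1&1\\2&1\\3&1\end{bmatrix},\qquad v=\begin{bmatrix}2\\3\\4\end{bmatrix}.$$
The minimum is $x^\star=(1,1)$. With $\eta=3/2$, the point $x^\star/100$ is sent to $10x^\star$, and $J$ increases from about 14.2 to 1174.5. Thus Theorem 4 cannot be obtained from descent of $J$.

The eigenvalues of $\operatorname{diag}(x^\star/b)\,Q$ are $1$ and $1/30$. The local rate of [2] is therefore $\max(|1-\eta|,1-\eta/30)$. It equals $29/30$ at $\eta=1$, and reaches its minimum $29/31$ at $\eta=60/31$. This halves the asymptotic number of iterations, and Theorem 4 shows that the faster rate is reached from every positive initialization.

## VI. CONCLUSIONS

We determined the exponents for which supervised multiplicative updates converge globally, for all β-divergences. On $[1,2]$, where the local bound of [2] is constantly 2, the global bound is 1 except at the Euclidean endpoint. There, a Lyapunov function justifies the whole locally stable range. When both factors are updated alternately, no exponent above $\eta_0(\beta)$ is reliable, even for $\beta=2$.

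Two limitations should be noted. For unsupervised NMF with $\eta\le\eta_0(\beta)$, we established descent but not convergence of the factors. Moreover, our counterexamples have a very large dynamic range, so they do not contradict the practical success of large exponents. It would be useful to know the safe range as a function of the dynamic range of the data.

## APPENDIX

A prime denotes the next iterate where no other meaning is given. Auxiliary notation is local to each part.

### A. Convergence by descent

*Proof of Proposition 1:* Each $r_k$ is a weighted mean of the ratios $v_f/y_f$. Since the problem is positive, $r_k\|x\|_1$ lies between two positive constants. Hence $\ln\|x'\|_1=(1-\eta)\ln\|x\|_1+O(1)$. It follows that $\ln\|x\|_1$, $\ln y$, $\ln p$ and $\rho$ are bounded along the orbit.

Let $A=\max(\beta-1,0)$ and $B=\max(2-\beta,0)$. The auxiliary function of [7, Theorem 1] gives
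$$J(x')-J(x)\le\sum_kx_kp_k\psi_k,\qquad \psi_k=\int_1^{x'_k/x_k}(t^A-r_kt^{-B})\,dt. \tag{4}$$
Substitute $t=e^{\eta\rho_ks}$. If $\beta<1$, also replace $s$ by $1-s$ in the second part of the integral. We obtain
$$\psi_k=-\eta\rho_k\int_0^1e^{(A+1)\eta\rho_ks}\big(e^{\rho_k\delta(s)}-1\big)\,ds,$$
where $\delta(s)=1-(A+B)\eta s$ if $\beta\ge1$, and $\delta(s)=1-\eta s-(1-\beta)\eta(1-s)$ if $\beta<1$.

For $\eta\le\eta_0(\beta)$, the affine function $\delta$ is non-negative on $[0,1]$. It vanishes identically only if $(\beta,\eta)=(0,1)$. Outside this case, there is therefore $c>0$ such that, along the orbit,
$$J(x)-J(x')\ge c\sum_kx_k\rho_k^2. \tag{5}$$

If $(\beta,\eta)=(0,1)$, let $\lambda_{fk}=w_{fk}x_k/y_f$ and $\bar r_f=\sum_k\lambda_{fk}r_k$. The slack in (4) is
$$\sum_f\Big[(\bar r_f-1-\ln\bar r_f)+\frac{v_f}{y_f}\Big(\sum_k\frac{\lambda_{fk}}{r_k}-\frac1{\bar r_f}\Big)\Big].$$
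By strong convexity on compact intervals, it is at least a constant times $\sum_{f,k}\lambda_{fk}(r_k-1)^2$. So (5) holds again.

Now put $\xi=\sqrt x$ and $G(\xi)=J(\xi^2)$. Both $\|\nabla G(\xi)\|^2$ and $\|\xi'-\xi\|^2$ are comparable to $\sum_kx_k\rho_k^2$. Thus $G(\xi)-G(\xi')\ge c_1\|\nabla G(\xi)\|\,\|\xi'-\xi\|$ for some $c_1>0$, and $G(\xi')=G(\xi)$ implies $\xi'=\xi$. By [1, Theorem 3.2], whose proof is local, a sequence with these two properties converges if it has an accumulation point near which $G$ is analytic. This is the case here.

At the limit, $x_k>0$ implies $r_k=1$. Moreover $r_k>1$ is impossible, since $x_k^{(n)}$ would grow geometrically. The limit is thus a KKT point. ■

### B. The Euclidean case

*Proof of Theorem 4:* Let $z^{(n)}=\phi_1(x^{(n)})$ and $\theta_n=\eta_n-1\in[0,\bar\theta]$, where $\bar\theta=\bar\eta-1<1$. We have $z_k\le b_k/Q_{kk}$. Since $L\ge0$ by (3), identity (2) yields
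$$\sum_n\big\|\sqrt{z^{(n+1)}}-\sqrt{z^{(n)}}\big\|^2<\infty. \tag{6}$$
In particular, $z^{(n+1)}-z^{(n)}\to0$. The recursion reads
$$\ln x^{(n+1)}=\eta_n\ln z^{(n)}-\theta_n\ln x^{(n)}. \tag{7}$$

*1) The iterates are bounded.* Otherwise, there are an index $k$ and a subsequence along which
$$X_n:=x_k^{(n)}=\max_{i\le n}\max_jx_j^{(i)}\to\infty.$$
At those times $z_k^{(n)}\ge b_k/\sum_jQ_{kj}$. By (6), $z_k^{(n-1)}$ and $z_k^{(n-2)}$ are also bounded away from zero. Applying (7) twice gives
$$\ln X_n=\theta_{n-1}\theta_{n-2}\ln x_k^{(n-2)}+O(1)\le\bar\theta^2\ln X_n+O(1),$$
a contradiction.

*2) We have $x^{(n)}-z^{(n)}\to0$.* Fix $k$ and a subsequence along which $z_k^{(n)}\to\ell$. If $\ell=0$, then $x_k=z_k(Qx)_k/b_k\to0$.

If $\ell>0$, then $z_k^{(n-i)}\to\ell$ for each fixed $i$. Put $s_i=\ln(x_k^{(n-i)}/\ell)$. By step 1, $s_i\le C$ for some $C\ge0$ independent of $i$ and $n$. By (7), $s_i=-\theta_{n-i-1}s_{i+1}+o(1)$. Hence $|s_i|\le C+o(1)$, and then $\limsup|s_0|\le\bar\theta^{\,i}C$ for every $i$. Thus $x_k^{(n)}\to\ell$.

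*3) All accumulation points are minima.* By step 2, an accumulation point $\bar x$ satisfies $\bar x\,(Q\bar x-b)=0$. So $W\bar x$ is the orthogonal projection of $v$ onto the span of the columns in the support of $\bar x$, which leaves finitely many possibilities. Since $x^{(n+1)}-x^{(n)}\to0$, the sequence $Wx^{(n)}$ converges, and $Qx^{(n)}$ has a limit $q$.

If $q_k<b_k$, then $x_k^{(n)}$ grows geometrically, contradicting step 1. Hence $q\ge b$, and every accumulation point is a KKT point of the convex function $J$. It also follows that $\rho$ is bounded along the orbit.

*4) The residuals are square summable.* Let $e_n=\|\sqrt{z^{(n)}}\,\rho(x^{(n)})\|$. We have $\rho'=-\theta_n\rho+\ln(z'/z)$, so $z'/z$ is bounded above and away from zero. Multiplying this identity by $\sqrt{z'}$ gives
$$e_{n+1}\le\bar\theta e_n+O\big(\|\sqrt{z^{(n+1)}}-\sqrt{z^{(n)}}\|\big).$$
By (6), $\sum_ne_n^2<\infty$.

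*5) The sequence converges.* As in [6], we use a weighted KL divergence. Let $\bar x$ be an accumulation point and $\mathcal K(x)=\sum_kb_k\,d_1(\bar x_k|x_k)$. Since $\nabla_kJ=b_k(e^{-\rho_k}-1)\ge-b_k\rho_k$,
$$\begin{aligned}\mathcal K(x')-\mathcal K(x)&=\sum_kb_k\big(x_k(e^{\eta_n\rho_k}-1)-\eta_n\bar x_k\rho_k\big)\\&\le-\eta_n(x-\bar x)^T\nabla J(x)+O(e_n^2)\\&\le-\eta_n\big(J(x)-\min J\big)+O(e_n^2).\end{aligned}$$
Therefore the gaps $J(x^{(n)})-\min J$ are summable, and $\mathcal K(x^{(n)})$ converges. Its limit is zero because $\bar x$ is an accumulation point. Hence $x^{(n)}\to\bar x$. ■

### C. Realization of networks

*Proof of Lemma 5:* Call *weighted problem* a mapping $x\mapsto x(m/p)^\eta$ with
$$p=\sum_f\alpha_f\,w_f\,(w_{f0}+w_f^Tx)^{\beta-1},\qquad m=\sum_f\tilde\alpha_f\,w_f\,(w_{f0}+w_f^Tx)^{\beta-2},$$
where all coefficients are non-negative and $p,m>0$. By Lemma 2, traps survive sufficiently accurate approximation on compact sets. We use this three times.

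*1) Reduction to the slopes $\beta-1$ and $\beta-2$.* On a compact set, a constant offer is a term with $I=\{k\}$ and $a_0$ large. If $0<\lambda<\Gamma=2-\beta$, then
$$-\lambda y=\max_{a\in\mathbb R}\big[(\Gamma-\lambda)a-\Gamma\max(a,y)\big].$$
Restricting $a$ to a fine finite grid approximates a term of slope $-\lambda$ by finitely many terms of slope $\beta-2$.

*2) From a network to a weighted problem.* Put $x=e^{tu}$. To each term associate a row with entries $e^{ta_k}$ for $k\in I\cup\{0\}$, and zero elsewhere. Give it the weights $(\alpha,\tilde\alpha)=(e^{t\Lambda},0)$ for a $p$-term, and $(0,e^{t\Lambda})$ for an $m$-term. As $t\to\infty$, $t^{-1}\ln p_k\to P_k$ and $t^{-1}\ln m_k\to M_k$ uniformly.

*3) From a weighted problem to a positive problem.* Multiply the constants $w_{f0}$ by a new variable $x_0$. Add a row containing only $x_0$, with entry 1 and weights $\alpha=\tilde\alpha\to\infty$. In the limit, $x_0'=x_0^{1-\eta}$. Since $|1-\eta|<1$, the product of the old trap with a small interval $|\ln x_0|\le\varepsilon$ is a trap. A further decoupled variable of the same kind ensures $K\ge3$.

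Now perturb all entries and weights so that they are positive and the $\alpha_f$ are rational. Multiply all weights by a common denominator. Repeating row $f$ exactly $\alpha_f$ times, with datum $v_f=\tilde\alpha_f/\alpha_f$, gives a positive problem with the same mapping. ■

### D. Construction of the traps

*Proof of Proposition 6:* The following four cases cover all the pairs $(\beta,\eta)$ in the statement:

- Case 0: $\eta\max(2-\beta,\beta-1)>2$. This includes $\beta<0$, $\eta=1$.
- Case 1: $\beta<2$ and $1<\eta<2$.
- Case 2: $\beta<0$ and $1/(1-\beta)<\eta<1$.
- Case 3: $\beta>2$ and $1<\eta(\beta-1)\le2$.

**Case 0.** Let $\omega=\eta\max(2-\beta,\beta-1)>2$. Hassell's mapping $x\mapsto x(a+x)^{-\omega}$ [9] is a limit of weighted problems in which either $p$ or $m$ becomes constant. In logarithmic coordinates it reads $f(s)=s-\omega\ln(a+e^s)$, with critical point $s_0=\ln(a/(\omega-1))$. Writing $a=e^{-t}(\omega-1)/\omega$, we find
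$$f(s_0)-s_0=\omega t,\qquad f(f(s_0))-s_0=\omega\Big(2t-\ln\frac{\omega-1+e^{\omega t}}{\omega}\Big).$$
The last expression is positive for small $t>0$ and negative for large $t$. For some $t>0$, the critical point thus has period 2, and a small interval around it is a trap. Step 3 of Appendix C concludes.

**The clock.** In the other cases we build a network and apply Lemma 5. A term is specified by its form and one of its offers.

We first fix a large integer $R$, and then let an even integer $N$ tend to infinity. Unless stated otherwise, the symbols $O$, $o$ and the generic constant $c>0$ refer to this limit and may depend on $R$. *Negligible* means $O(e^{-cN})$. Statements about which offers are largest are verified by induction along the orbit.

The clock $u_0$ has a $p$-term and an $m$-term, of slopes $\beta-1$ and $\beta-2$, with a common level $\Lambda$ and the form $q_0=\max(u_0,-1/(\eta N))$. A *signal* $\zeta$, equal to another variable minus a constant, is inserted as follows.

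- If $\beta<2$, the form of the $m$-term becomes $\max(q_0,\zeta)$, and $u_0$ also receives the constant $m$-offer $\Lambda-1/\eta$. We put $\zeta^\star=1/(\eta(2-\beta))$.
- If $\beta>2$, the form of the $p$-term becomes $\max(q_0,\zeta)$. We put $\zeta^\star=1/(\eta(\beta-1))$.

The level $\Lambda$ will be independent of $R$, and large enough to dominate all other offers to $u_0$. For a constant $d>0$ chosen below, let
$$N_1=N+\lceil dN\rceil,\qquad N_2=N_1+\lceil dN\rceil,\qquad N_3=N_1+1+N/2.$$

Start at time $N/2$ with $|u_0+\frac12|\le N^{-4}$. Call the signal *quiet* when $\zeta\le-1$. While it is quiet, $u_0'=u_0-\eta q_0$. This 1-Lipschitz mapping adds $1/N$ at each step until $u_0$ is near zero, and then multiplies $u_0$ by $1-\eta$. So $u_0(n)=\min(n/N-1,0)+O(1/N)$, and $u_0(N_1)$ is negligible.

Say that the signal *fires* if $\zeta(N_1)\ge\zeta^\star$ when $\beta<2$, or if $\zeta(N_1)=\zeta^\star+O(N^{-5})$ when $\beta>2$. In both cases $u_0(N_1+1)=-1+O(N^{-5})$. If the signal is quiet afterwards, then $u_0(N_3)=-\frac12+O(N^{-5})$.

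Since the clock moves at time $N/2$, the starting set contains no fixed point. It remains to show that the signal fires at $N_1$, that it is quiet at all other times, and that the other variables return to the interior of their starting set at $N_3$.

**Case 1.** Let $a=\max(\beta-1,0)$, $\gamma=1-a$, $\lambda=\gamma/2$ and $\theta=\eta-1$. For $1\le l\le R+2$, put $Y_l=2-l$. Choose successively $d_1=1/(100R)>d_2>\dots>d_{R+2}=d>0$ such that
$$\lambda(d_l-d_{l+1})^2>8R\,d_{l+1}, \tag{8}$$
and let $n_l=\lfloor(1-d_l)N\rfloor$. The variables are the clock, the *relays* $u_1,\dots,u_{R+1}$ and a *pulse* variable $w$. Define
$$y=\max(-R,w,u_1,\dots,u_{R+1}),\qquad q_l=\max(u_l-Y_l,\,u_0+d_l).$$
The network is as follows.

- A shared $m$-term with form $y$ offers $-\gamma y$ to $w$ and to all relays. A shared $p$-term offers them $ay$. If $\beta\le1$, the latter is replaced by constant offers 0.
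- Relay $l$ receives the constant $p$-offer $b_l=4-\gamma Y_l\ge3$ and the $m$-offer $b_l-\lambda q_l$.
- Variable $w$ receives the $m$-offer $a-\lambda(w+B)$, where $B$ is chosen below.
- The signal is $\zeta=w-\theta R+\zeta^\star+1$.

The relay terms offer at most 7 to the clock, so we take $\Lambda=8+1/\eta$. The clock offers at most $C_0-\theta R$ to $w$, with $C_0$ independent of $R$. This has no effect when $\gamma y<\theta R-C_0$, and then
$$w'=w+\eta\max\big(-y,\ a(1-y)-\lambda(w+B)\big). \tag{9}$$
Let $S$ be the cube of radius $N^{-4}$ centered at $(u_0,u_l,w)=(-\frac12,Y_l,-B)$. The orbit of the center is the *reference orbit*.

*Relays.* Define the free relays by $\tilde u_l'=\tilde u_l-\eta\lambda\max(\tilde u_l-Y_l,u_0+d_l)$, with the same initial values, and let $\tilde y=\max(-R,\max_l\tilde u_l)$. On the reference orbit, $\tilde u_l$ equals $Y_l$ until time $n_l$ and then decreases, with
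$$\tilde u_l(n_{l+1})=-\tfrac12\eta\lambda(d_l-d_{l+1})^2N+O(1).$$
From any point of $S$, the free relays differ from these values by $O(N^{-3})$.

For $n\le n_{l+1}$, the next relay (or the constant $-R$) gives $y\ge Y_l-1-o(1)$, so $-\gamma y<b_l-\lambda q_l$. Also $ay\le b_l$ while $y\le3$, which will hold before $N_1$. Hence $u_l=\tilde u_l$ up to time $n_{l+1}$.

Afterwards $u_l$ gains at most $\eta R$ per step, and $N_2-n_{l+1}\le3d_{l+1}N+3$. By (8), $u_l\le-cN$ on $[n_{l+1},N_2]$. Consequently $y=\max(\tilde y,w)$ up to time $N_1$, and $y=\max(-R,w)$ on $[n_{R+2},N_2]$.

*Firing.* Solve (9) from $w=-B$, with $y$ replaced by the reference $\tilde y$, which decreases from 1 to $-R$. The sequence $w+B$ does not depend on $B$. It is non-decreasing, because it starts at an equilibrium and the right side of (9) is non-decreasing in $w$ and non-increasing in $y$.

Choose $B$ so that $w(N_1-1)=-R$. The increments of $w$ vanish before $n_1$, are at most $\eta(R+1)$, and are at least $\eta R$ after $n_{R+2}$. Therefore
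$$cN\le B\le\eta N/20.$$
Since $w\le-R$ before $N_1$, this solution is indeed the reference orbit, and $w(N_1)=-R+\eta R=\theta R$.

The recursions for the clock, the free relays and $w$ are each 1-Lipschitz in their own variable, and $O(1)$-Lipschitz in the preceding ones. So every orbit from $S$ satisfies $w\le-R+o(1)$ before $N_1$ and $w(N_1)=\theta R+O(N^{-2})$. The signal fires.

At time $N_1$, the offer of the clock changes (9) by an amount bounded independently of $R$. Thus $|w(N_1+1)|\le\theta^2R+C_1$, with $C_1$ independent of $R$. For large $R$, the signal is then quiet and $w'=-\theta w$ until $N_2$. During this interval the shared $p$-term lowers each relay by $O(1)$ in total.

*Recovery.* At time $N_2$, the value $y=w$ is negligible, and the relays lie in $[-3\eta\lambda d_1^2N,-cN]$. Until $N_3$ we have $u_0+d_l\le-0.4$. The conditions $|y|\le1$ and $u_l\le Y_l$ are preserved, for the following reasons.

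- They make the shared offers to the relays ineffective, so $u_l'=u_l+\eta\lambda\min(Y_l-u_l,|u_0+d_l|)$, which lies in $[u_l,Y_l]$.
- Since $w\le y$ and $B\ge cN$, equation (9) gives $w'\le1$.
- If $y=w$, then $w'\ge(1-\eta)y\ge-1$. Otherwise $y$ is the value of a relay, which does not decrease.

After $N/10$ steps, all $u_l-Y_l$ are negligible, and so is $y-1$. From then on, (9) decreases $w+B$ by $\eta\min(1,\lambda(w+B))$, up to negligible errors. Since $0\le w+B\le\eta N/20+1$, this quantity is negligible after $N/10$ further steps. The orbit is therefore in the interior of $S$ at time $N_3$.

**Case 2.** We keep the clock, the relays and $w$ from Case 1, with $a=0$ and $\gamma=1$, and we change the signal. Since $\eta(1-\beta)>1$ and $\eta<1$, we can choose $\Gamma\le2-\beta$ with $1+\eta<\eta\Gamma<2$. Put
$$\Delta=\eta R/2,\qquad E=(\eta\Gamma-1-\eta)\Delta-1,\qquad C=3+\zeta^\star.$$
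We add two variables $g$ and $h$.

- The entry $g+1-R$ is added to the form $y$, so the shared $m$-term offers $1-R-y$ to $g$.
- Variable $g$ also receives the $p$-offer 0 and the $m$-offer $-\Delta-\Gamma\max(g,h-\eta\Delta-1)$.
- Variable $h$ receives the $p$-offer $E-C/\eta$ and the $m$-offer $E-C/\eta-h/\eta$.
- The signal is $\zeta=h-2$.

Since $E\to\infty$ with $R$, the offer of the clock to $h$ has no effect while $h\le C+1$. As long as $g\ge h-\eta\Delta-1$, we obtain
$$g'=g+\eta\max(1-R-y,\,-\Delta-\Gamma g),\qquad h'=\max\big(0,\ h+C-\eta\Gamma(g+\eta\Delta)\big). \tag{10}$$
Both side conditions hold on the orbits described below. Let $S$ be the cube of radius $N^{-4}$, whose center has the additional coordinates $g^\star=-\Delta/\Gamma$ and $h=0$. Note that $g^\star+\eta\Delta$ is a fixed positive multiple of $R$.

First omit $w$ from $y$ on the reference orbit. Then $g=g^\star$ while $\tilde y\ge1-R$. Afterwards $g$ increases towards 0, and it is negligible at time $N_1-3$. As before, $w+B$ is non-decreasing and independent of $B$, and its increments are at least $\eta(R-1)$ once $\tilde y<1-R$.

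Choose $B$ so that $w(N_1-3)=1-R$. For large $R$, we have $w<-R-1$ at earlier times, so omitting $w$ was legitimate. The bounds on $B$ and the analysis of the relays are unchanged. The recursion for $g$ has slopes $1$, $1-\eta$ and $1-\eta\Gamma$ in $g$, so it is 1-Lipschitz. Errors from $S$ therefore remain $O(N^{-1})$.

Up to $o(1)$, equations (9) and (10) now give successively
$$y(N_1-2)=(1-\eta)(1-R),\qquad g(N_1-2)=0,\qquad g(N_1-1)=-\eta\Delta,\qquad h(N_1)=C.$$
The signal fires. Variable $w$ then tends to zero geometrically until $N_2$, and the recovery of Case 1 applies.

From time $N_1-2$ on, $1-R-y\le-\eta(R-1)+o(1)$ and $g\le o(1)$. So $g$ does not affect $y$, and the second branch in the recursion for $g$ is active. Each step multiplies $g-g^\star$ by $1-\eta\Gamma\in\,]-1,0[$.

At every time other than $N_1-1$, the quantity $g+\eta\Delta$ thus exceeds a fixed positive multiple of $R$. For large $R$, this gives $h'=0$ at those times. The signal is quiet except at $N_1$, and $S$ is a trap.

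**Case 3.** Let $\kappa=\beta-1$, $\mu=\beta-2>0$ and $\omega=\eta\kappa\in\,]1,2]$. Put
$$d=\frac{\mu+2\kappa}{2(\kappa R-\mu)},\qquad X=(\omega-1)R-\eta\mu,\qquad C=\frac{2+\zeta^\star}{1-|1-\eta|},\qquad\tau=X-\frac C{\eta\mu}.$$
Here the height of the pulse must be precise. We obtain this by taking the maximum of many slightly shifted pulses $w_b$, indexed by a finite set $\mathcal B\subset[1,3]$ chosen below. The other variables are the clock, a *gate* $u_1$ and an output $h$. Let $q_1=\max(u_1,u_0+d)$ and $\hat w=\max_bw_b$.

- The gate receives the $p$-offer $\Lambda_1+\kappa q_1$ and the $m$-offer $\Lambda_1+\mu q_1$, where $\Lambda_1=3\kappa(1+1/\mu)$.
- Each $w_b$ receives the $m$-offer $\mu\max(w_b,-1)$, and the two $p$-offers $\kappa\max(w_b,-R)$ and $\kappa\max(w_b-b/\mu,u_1+b)$.
- Variable $h$ receives the $p$-offer $\Lambda_2+\kappa h$ and the $m$-offer $\Lambda_2+\mu\max(h,\hat w-\tau)$.
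- The signal is $\zeta=h-C+\zeta^\star$.

The second $p$-term of $w_b$ offers $\max(\kappa w_b,\ \kappa u_1+\kappa b(1+1/\mu))$ to the gate. The second entry is dominated by the choice of $\Lambda_1$.

On the orbits below, $|q_1|\le1$, $|h|\le C+1$ and $\hat w\le X$. We can therefore choose $\Lambda$, and then $\Lambda_2$, independently of $R$, so that the offers of the gate to the clock and of the clock to $h$ have no effect. For large $R$, the $m$-term of $h$ offers less than $-\mu$ to each $w_b$. The recursions are then
$$u_1'=u_1-\eta q_1-\eta\max(0,\kappa\hat w-\Lambda_1-\kappa q_1), \tag{11}$$
$$w_b'=w_b+\eta\big(\mu\max(w_b,-1)-\kappa\max(w_b,u_1+b,-R)\big), \tag{12}$$
$$h'=h+\eta\big(\mu\max(h,\hat w-\tau)-\kappa h\big). \tag{13}$$

When $w_b\ge\max(u_1+b,-R)$, equation (12) reads $w_b'=F(w_b)$, where
$$F(w)=\begin{cases}(1-\eta)w&\text{if }w\ge-1,\\(1-\omega)w-\eta\mu&\text{if }w\le-1.\end{cases}$$
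This mapping is 1-Lipschitz and fixes 0. For $w\le-1$ we have $|F(w)|\le\max(|1-\eta|,|w|-\eta\mu)$, so all its orbits tend to 0 geometrically. Moreover, $\max(F^j(w),0)$ is non-decreasing in $w\ge0$ for each $j$. This is clear if $\eta\le1$, and it follows from the fact that $F$ is decreasing if $\eta>1$.

*Reference gate.* Let $\bar u_1$ solve (11) from $\bar u_1(N/2)=0$, with the clock started at exactly $-\frac12$ and restarted at exactly $-1$. In this solution, replace $\hat w$ by 0 before time $N_1-1$, and by $F^j(X)$ at time $N_1-1+j$.

The sequence $\bar u_1$ is zero until about $(1-d)N$. It is then non-increasing until $N_1$, passes below $-R-4$ within $O(\sqrt N)$ steps, and reaches $-\frac32\eta d^2N+O(1)$. The pulse lowers it by $O(1)$ in total. Apart from this, after $N_1$ it rises at speed $\eta|u_0+d|$.

It first reaches $[-4,\infty[$ again at a time $n^\star\in[N_1+cN,N_1+3d^2N]$. It keeps increasing until it enters $[-1,1]$, where it stays and tends to zero geometrically.

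*Choice of $\mathcal B$.* For $b\in[1,3]$, solve (12) from $w_b(n^\star)=0$ with the gate $\bar u_1$, and let $\bar w_b$ be the value at $N_3$. The solution stays at zero while $\bar u_1+b<0$. Afterwards its increments are at most $-\eta(\bar u_1+b)\le0$. It is thus below $-2$ after $O(1)$ steps, and from then on (12) is 1-Lipschitz in $w_b$. In particular, $\bar w_b\le-cN$, and $\bar w_b$ is $O(N)$-Lipschitz in $b$.

For $N/2\le n\le N_1-2$, define
$$f_n(b)=\bar w_b-\eta\sum_{i=N/2}^{n-1}\big(\mu+\kappa\max(\bar u_1(i)+b,-R)\big),\qquad f=f_{N_1-2}.$$
The description of $\bar u_1$ and the choice of $d$ give
$$\frac{f(b)}{\eta N}=-(\mu+\kappa b)+2d(\kappa R-\mu)+O(d)+o(1)=\kappa(2-b)+O(d)+o(1),$$
where the constant in $O(d)$ is independent of $R$.

For large $R$ and $N$, there is therefore a subinterval of $[1,3]$ on which $|f+R|\le1$, with values $-R+1$ and $-R-1$ at its endpoints. Let $\mathcal B$ be a grid of this interval, with mesh at most $N^{-7}$, containing both endpoints.

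The sequence $f_n(b)$ is convex in $n$, and its last increment is $\eta(\kappa R-\mu)$. Hence $f_n(b)\le-R-2$ for all $b\in\mathcal B$ and $n\le N_1-3$.

*The trap.* Let $S$ be defined by
$$|u_0+\tfrac12|,\ |u_1|,\ |h|\le N^{-4},\qquad|w_b-\bar w_b|\le\tfrac12,\qquad|w_b-w_{\tilde b}|\le N^{-5}$$
for all $b\in\mathcal B$ and all neighboring grid points $b,\tilde b$. This set is non-empty, since $\bar w_b$ is $O(N)$-Lipschitz in $b$.

Consider an orbit from $S$. Before the pulse, $u_1=\bar u_1+O(N^{-3})$, and (12) gives $|w_b(n)-f_n(b)|\le\frac12+o(1)$. At time $N_1-2$, the $w_b$ lie within distance 2 of $-R$, on both sides of it, and neighbors differ by $O(N^{-5})$.

Near $-R$, the right side of (12) is a 1-Lipschitz function whose maximum $X$ is attained at $-R$. Therefore all $w_b(N_1-1)$ are positive, and
$$X-O(N^{-5})\le\hat w(N_1-1)\le X.$$
Up to that time $h'=(1-\eta)h$, so $h$ has become negligible. Equation (13) gives $h(N_1)=C+O(N^{-5})$, and the signal fires.

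Next, the $w_b$ follow $F$, so $\hat w\le|1-\eta|X$. For large $R$, this implies $\hat w-\tau\le-C-1$. Thus $h'=(1-\eta)h$ again, and the choice of $C$ makes the signal quiet.

Only the positive part of $\hat w$ matters in (11). By the properties of $F$, it differs by $O(N^{-5})$ from the one used to define $\bar u_1$. Hence $u_1=\bar u_1+O(N^{-3})$ continues to hold. After $n^\star$, we have $\hat w\le o(1)$, which has no effect on the gate.

At time $n^\star$, all $w_b$ are negligible. As above, (12) is 1-Lipschitz in $w_b$ except during $O(1)$ steps. At time $N_3$, it follows that $w_b=\bar w_b+O(N^{-2})$ and that neighbors differ by $O(N^{-6})$. Finally, $u_1$ and $h$ are negligible. The orbit is in the interior of $S$, which completes the proof. ■

### E. Unsupervised NMF

*Proof of the second assertion of Theorem 8:* If $\eta\ge2$, take a constant matrix $V$ and constant factors of rank one. Each update multiplies $\ln((WH)_{ft}/V_{ft})$ by $1-\eta\le-1$, which prevents convergence unless $WH=V$ initially. From now on, $\eta<2$.

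**The case $\beta\ne2$.** We add data which hold the dictionary near that of a supervised trap.

*1) A rigid factorization.* Take a positive problem with a trap and $K\ge3$. Let $E$ be the matrix whose columns are
$$e_j+\frac1K\sum_{i\ne j,k}e_i\qquad(j\ne k).$$
It has rank $K$, by diagonal dominance, and $E^TE$ is positive. Append the rows of $E^T$ to the dictionary, with data equal to 1. If the original rows are first repeated often enough, the trap persists. Call the resulting problem $(W^\star,v)$, and put $V_1=W^\star E>0$.

The updates commute with the rescaling $(W,H)\mapsto(WD,D^{-1}H)$ by positive diagonal matrices. After each iteration, we may therefore give $W$ the column sums of $W^\star$.

With this normalization, $(W^\star,E)$ is an isolated exact factorization of $V_1$. The argument is a simple instance of infinitesimal rigidity [11]. Up to scaling, a nearby exact factorization has the form $(W^\star(I+Z),(I+Z)^{-1}E)$, where $Z$ is small and has zero diagonal. Let $\sigma=\max|Z_{jk}|$. Non-negativity at the zero entries of $E^T$ and of $E$ gives respectively
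$$Z_{jk}\ge-\tfrac{K-2}K\sigma,\qquad Z_{jk}\le\tfrac{K-2}K\sigma+O(\sigma^2).$$
Hence $Z=0$.

*2) An invariant neighborhood.* Let $J_1(W,H)$ be the objective for the data $V_1$. Near $(W^\star,E)$, all ratios are close to 1, and $\partial_y^2d_\beta=y^{\beta-2}(1+o(1))$. For the update of one column or row $x$, put $\delta=x'-x$. The Cauchy-Schwarz inequality gives $(W\delta)_f^2\le y_f\sum_kw_{fk}\delta_k^2/x_k$, where zero coordinates are omitted. By Taylor's formula,
$$J(x')-J(x)\le-\big(\eta-\tfrac12\eta^2-o(1)\big)\sum_kx_kp_k\rho_k^2.$$
So an iteration strictly decreases $J_1$, unless the point is critical on its face of the orthant.

By Sard's theorem, there are arbitrarily small $c>0$ which are not critical values on any face. Let $U$ be the part of $\{J_1\le c\}$ in a fixed small compact neighborhood of $(W^\star,E)$. By step 1, $U$ shrinks to that point as $c\to0$. For small $c$, one iteration maps $U$ into its interior, relative to the normalized orthant. By compactness, this remains true after a small perturbation of the iteration.

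*3) Embedding the trap.* Let $V$ consist of $M$ copies of $V_1$ and the column $v$. Initialize $W$ and all the copies identically, at a positive point of $U$. Initialize the last column $x$ of $H$ in the trap. The copies remain identical.

While $\ln x$ stays in the compact set of Lemma 2, the last column perturbs the update of $W$ by $O(1/M)$. For large $M$, the set $U$ thus remains invariant. If $c$ was chosen small enough, the update of $x$, including the normalization, is then within $\varepsilon$ of the supervised update for $W^\star$.

By Lemma 2, $\ln x$ stays in that compact set and moves by at least $\varepsilon$ infinitely often. Since $W^\star$ is injective and $W$ stays as close to it as we wish, $Wx$ does not converge.

**The case $\beta=2$, $1<\eta<2$.** Let $\theta=\eta-1$. For a large parameter $t$ and for $s\ge-1$, consider the equation in $s'$
$$s'+\theta s-\frac\eta t\ln\big(1+e^{t(s-1)}+e^{t(s'-1)}\big)=0.$$
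The left side is strictly concave in $s'$. As $t\to\infty$, it tends uniformly to $s'+\theta s-\eta\max(0,s-1,s'-1)$. This limit has a maximum of at least $1-\theta>0$, and the two zeros
$$g_-(s)=\max(-\theta s,\,s-\eta)\ge-\theta,\qquad g_+(s)=s+\eta/\theta.$$
For large $t$, the equation thus has two continuous solutions, which tend to $g_\pm$ uniformly on compact sets.

For a large integer $P$, the mapping $g_-^{P-1}\circ g_+$ sends $[-1,1]$ into $[-\theta,\theta]$. For large $t$, the corresponding composition therefore has a fixed point. Exponentiating its orbit, we obtain a non-constant positive sequence $(\xi_j)$ of period $P$ such that, with $c=e^{-t}$,
$$\xi_j\,\xi_{j-1}^{\theta}=\big(1+c(\xi_j+\xi_{j-1})\big)^\eta. \tag{14}$$

With indices modulo $P$, define the positive matrix
$$V_{ij}=\frac1{\sum_l\xi_l}+c\,(\mathbf 1_{j=i}+\mathbf 1_{j=i-1}).$$
At rank one, the updates are $w'\propto w^{-\theta}(Vh)^\eta$ and $h'\propto h^{-\theta}(V^Tw')^\eta$. Start from $w_i=\xi_{i-1}$ and $h_j=\xi_j$. By (14), $w_i'\propto\xi_i$ and $h_j'\propto\xi_{j+1}$. Since $V$ is circulant, every iteration shifts both profiles by one position.

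Each update maps the scalar factor $\sigma$ of the product to a constant times $\sigma^{-\theta}$, so $\sigma$ stays bounded above and away from zero. Hence $wh^T$ does not converge. ■
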